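# Experience-Reuse Based Power Control and the Exact Power–Delay Tradeoff of Multiuser Fading Downlinks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter whose average backlog is limited to order $B$ must spend more power than stability alone requires. In the smooth, strictly convex regime, the results of Berry and Gallager and of Neely place the excess between $\Omega(B^{-2})$ and $O(B^{-2}\log^2B)$. We close this gap for any number of users, with Markov channels and arrivals. The excess is $(\Gamma+o(1))B^{-2}$, where $\Gamma$ is the value of a convex variational problem. For one user, $\Gamma$ is given explicitly by the first zero of the Airy function. The order $B^{-2}$ is attained within $O(B^2\log^2B)$ slots by an algorithm that knows no statistics. It prices service using a convex surrogate built from a sliding window of old experiences, together with a barrier that keeps the buffers from emptying. With one additional model-dependent term, it comes arbitrarily close to the constant $\Gamma$.

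## I. Introduction

### A. Background

A transmitter saves power by letting data wait for good channel states. With unlimited delay, its average power can approach a minimum value $\Phi$. The power–delay tradeoff asks how much more is needed when the average backlog is limited to order $B$. By Little's law, this is a limit on average delay.

Berry and Gallager [1] proved a square-root lower bound for one user. Neely [2] extended it to multiuser downlinks and gave an algorithm with excess power $O(1/V)$ and delay $O(\sqrt V\log V)$. In terms of backlog, these results say

$$
\frac{c}{B^2}\le \text{minimum excess power}\le \frac{C\log^2B}{B^2}. \tag{1}
$$

Both asymptotic analyses assume independent slots. To our knowledge, the multiuser gap in (1) has remained open, as has the existence of an exact asymptotic constant.

Our starting point is the constrained reinforcement learning method of Tian, Liu, Huang and Luo [3]. It builds convex surrogates from a sliding window of experiences collected under earlier policies. It controls the resulting bias by comparison with a policy frozen a logarithmic number of slots earlier. Their goal is a Karush–Kuhn–Tucker (KKT) point of a parameterized policy. Power control is one of their examples, but they do not study the optimal tradeoff. We use the window and the freezing argument to determine that tradeoff over all causal policies.

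### B. Related Works

**Lyapunov methods:** Buffer partitioning [1] and exponential Lyapunov functions [2] come within a logarithmic factor of the lower bound. For general networks with a smooth dual function, Huang and Neely [4] obtain delay $O(\sqrt V\log^2V)$, allowing a small fraction of packets to be dropped. Better tradeoffs hold for piecewise linear costs [2], [4]. Problems with controllable arrivals [5], [6] also obey different laws.

**Learning-aided control:** Huang, Liu and Hao [7] introduced the use of an empirically learned Lagrange multiplier as an offset to the backlog. We use this device too. In the smooth regime, Chen, Ling and Giannakis [8] obtain delay $O(\sqrt V\log^2V)$ by a related method.

**Diffusion control:** Brownian models of power and drift control appear in [9], [10]. The closest result we know is that of Kim and Randhawa [11] on pricing in a single queue. There, two prices lose a logarithmic factor, while a drift-control policy is asymptotically optimal. Controls that blow up at a state constraint go back at least to Lasry and Lions [12]. Nonlinear congestion prices are used in mirror backpressure [13].

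### C. Contributions

- **Optimal order without statistics:** We obtain excess power $O(\epsilon)$ and average backlog $O(\epsilon^{-1/2})$, without dropping data. Both bounds hold at every horizon of at least $\epsilon^{-1}\log^2(1/\epsilon)$ slots.
- **Exact tradeoff:** We identify the limit of $B^2$ times the minimum excess power, with a separate backlog constraint for each user. The converse covers all causal policies, including those that know the model. The constant is explicit for one user and for independent parallel links.

Section II gives the model and Section III the algorithm. Section IV states the main theorems, Section V evaluates the constant, and Section VI concludes. The appendices contain the proofs.

## II. Problem Formulation

There are $K$ queues. The environment $(\xi_t)_{t\in\mathbb Z}$ is a stationary Markov chain with kernel $\mathcal P$ and marginal law $\pi$. We write $\pi f$ for the mean of $f$ under $\pi$.

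The state $\xi_t$ determines the arrivals $A_t=A(\xi_t)\in\mathbb R_+^K$, with mean $\lambda$. It also determines a nonempty compact menu $\mathcal M(\xi_t)$ of power–rate pairs $(P,r)\in\mathbb R\times\mathbb R^K$. The controller selects $(P_t,r_t)\in\mathcal M(\xi_t)$, and

$$
Q_{t+1}=[Q_t+A_t-r_t]^+=Q_t+A_t-r_t+Y_t,\qquad Q_0=0. \tag{2}
$$

Here $Y_t\ge0$ is the unused service. A causal policy may use $(\xi_s)_{s\le t}$ and an independent random seed. For $q\in(0,\infty)^K$, define

$$
P^*(q)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EP_t
\quad\text{s.t.}\quad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EQ_{t,k}\le q_k\ \ \forall k, \tag{3}
$$

where the infimum is over causal policies.

For a price vector $p\in\mathbb R^K$, let

$$
\psi(\xi,p)=\max_{(P,r)\in\mathcal M(\xi)}(p\cdot r-P),\qquad \bar\psi(p)=\pi\psi(\cdot,p). \tag{4}
$$

**Assumption 1.**

1. Arrivals and menus are uniformly bounded, and (4) has a jointly measurable maximizer $(P(\xi,p),r(\xi,p))$.
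2. There are $M<\infty$ and $\rho\in(0,1)$ such that, for all $\xi$, all $l\ge1$ and all bounded measurable $f$,
$$
|\mathcal P^lf(\xi)-\pi f|\le M\rho^l\,\pi|f|. \tag{5}
$$
3. The function $\bar\psi$ is $C^2$ near some $p^*\in(0,\infty)^K$, with $\nabla\bar\psi(p^*)=\lambda$ and $G:=\nabla^2\bar\psi(p^*)\succ0$.
4. The net input $n_t=n(\xi_t):=A_t-r(\xi_t,p^*)$ has long-run covariance $\Sigma:=\sum_{l\in\mathbb Z}\operatorname{Cov}(n_0,n_l)\succ0$.

Condition 2 holds for independent slots. It also holds when an irreducible aperiodic finite chain modulates arbitrary channel and arrival distributions. Our algorithm need not observe the modulating state.

The minimum power for stability is $\Phi=p^*\cdot\lambda-\bar\psi(p^*)$, as (10) and (18) below confirm. Condition 3 says that $\Phi$, as a function of $\lambda$, is locally smooth and increasing with Hessian $G^{-1}$. This is the regime of the square-root law. Condition 4 excludes systems whose fluctuations cancel in some direction.

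*Example 1 (Multiuser downlink):* The state contains the channel matrix and the arrivals. The menu lists the total powers and capped rate vectors of the available precoders. It need not be convex.

*Example 2 (Multihop network):* Our proofs allow $r$ to have negative entries. Taking $r$ to be the net outflow therefore covers network models of the form (2), with any bounded cost in place of power.

## III. Algorithmic Framework

### A. Challenges of Problem (3)

Three considerations motivate the design. First, a price error of size $\delta$ costs order $\delta^2$, so the unknown $p^*$ must be learned to accuracy $1/B$. Second, unused service has a first-order cost, so it must occur at rate $O(B^{-2})$. The logarithmic margins in earlier schemes serve this purpose. Third, both the backlog and the stored experiences are correlated with the current channel.

### B. Summary of the Algorithm

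Fix a large parameter $B$, and put $N=\lceil B^2\log B\rceil$ and $L=\sqrt{\log B}$. At time $t\ge1$, the controller stores the last $N_t=\min(t,N)$ arrival vectors and menus. It forms the convex surrogate

$$
\bar J_t(p)=\frac1{N_t}\sum_{s=t-N_t}^{t-1}\big[\psi(\xi_s,p)-p\cdot A_s\big],
\qquad
\theta_t\in\arg\min_{p\in[0,\log B]^K}\bar J_t(p), \tag{6}
$$

with a measurable choice of minimizer and $\theta_0=0$. An old experience can be evaluated at any price, regardless of the price used when it was collected.

On the open orthant $\mathcal O=(0,\infty)^K$, define a potential and a scaled backlog by

$$
U(x)=\frac12\sum_{k=1}^K\big(x_k^2+\log^2x_k\big),\qquad x_t=\frac{Q_t+L\mathbf 1}{B}. \tag{7}
$$

Choose a *shaping field* $v\in C_c^\infty(\mathcal O;\mathbb R^K)$ and set $w=\nabla U+v$. The price in slot $t$ is

$$
p_t=\theta_t+w(x_t)/B. \tag{8}
$$

The choice $v=0$ requires no statistics and gives

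$$
p_{t,k}=\theta_{t,k}+\frac{Q_{t,k}+L}{B^2}-\frac{1}{Q_{t,k}+L}\log\frac{B}{Q_{t,k}+L}.
$$

The last term reduces service progressively as the buffer empties.

> **Algorithm 1: Window-and-Barrier Pricing**
>
> **Input:** $B$ and $v$ (default $v=0$). For $t=0,1,\dots$:
>
> 1. Compute $\theta_t$ by (6) and $p_t$ by (8).
> 2. Observe the current menu and use $(P(\xi_t,p_t),r(\xi_t,p_t))$.
> 3. Update the queues and the window.

Step 2 is the usual weighted rate-minus-power maximization. Applied to the stored menus, it also supplies subgradients for the $K$-dimensional convex problem (6).

## IV. Performance Analysis

Constants $c,C>0$ may depend on the model and on $v$, but not on $B$ or $T$. Throughout, $B$ is sufficiently large. The first result measures the accuracy of the surrogate.

**Lemma 1** *(Consistency of the surrogate).* Under conditions 1–3 of Assumption 1, the error $\tilde\theta_t=\theta_t-p^*$ satisfies

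$$
\sum_{t<T}\mathbb E\|\tilde\theta_t\|^2\le C\Big(\frac{T}{B^2\log B}+\log^2B\Big). \tag{9}
$$

Appendix A gives the proof. Combining the lemma with a drift argument removes the logarithm from (1).

**Theorem 1** *(Optimal order).* Under conditions 1–3 of Assumption 1, Algorithm 1 satisfies, for every $T\ge1$,

$$
\frac1T\sum_{t<T}\mathbb EP_t+\frac{p^*\cdot\mathbb EQ_T}{T}\le\Phi+\frac C{B^2}+\frac{C\log^2B}{T}, \tag{10}
$$

$$
\frac1T\sum_{t<T}\mathbb E\|Q_t\|\le CB\Big(1+\frac{B^2\log^2B}{T}\Big). \tag{11}
$$

Appendix B gives the proof. The left side of (10) includes a charge for the data still unserved at time $T$.

To describe the exact constant, write $\Sigma:H=\operatorname{tr}(\Sigma H)$. For a probability measure $\mu$ on $\mathbb R^K$ and for $b\in(0,\infty)^K$, define

$$
I(\mu)=\sup_{f\in C_c^\infty(\mathbb R^K)}\frac12\int\big(\Sigma:\nabla^2f-\nabla f^{\mathsf T}G\nabla f\big)\,d\mu, \tag{12}
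$$

$$
\Gamma(b)=\inf\Big\{I(\mu):\ \mu(\mathbb R_+^K)=1,\ \int x\,d\mu\le b\Big\}. \tag{13}
$$

The functional $I$ is convex. In one dimension it is a multiple of the Fisher information.

**Theorem 2** *(Exact power–delay tradeoff).* Under Assumption 1, for every $b\in(0,\infty)^K$,

$$
\lim_{B\to\infty}B^2\big(P^*(Bb)-\Phi\big)=\Gamma(b)\in(0,\infty). \tag{14}
$$

Moreover, for every $\eta>0$ there is a shaping field, depending only on $(G,\Sigma,b,\eta)$, with the following property. For all large $B$, Algorithm 1 has long-run average backlog at most $(1+\eta)Bb$ and long-run average power at most $\Phi+(\Gamma(b)+\eta)/B^2$.

Appendix C gives the proof, with $0<\Gamma(b)<\infty$ supplied by Proposition 1 below.

**Remark 1** *(Relation to the closest works).*

- **Guarantee:** The result of [3] concerns KKT points in a policy class. Our surrogate approximates the dual function, which permits comparison with all causal policies.
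- **Bias analysis:** Here the bias must be small relative to $B^{-2}$. We apply the freezing argument of [3] to the response to a price change, where it produces a small relative error. The zero-mean input is handled by the classical Poisson-equation method [14].
- **Control near empty buffers:** The learned offset follows [7], [8]. The barrier in (8) replaces their logarithmic margin.

## V. Closed-Form Results

Let $-a_1=-2.3381\ldots$ be the largest zero of the Airy function, and put $\kappa=2a_1^3/27=0.9468\ldots$

**Proposition 1.** For every diagonal matrix $\Lambda\succeq G$,

$$
\kappa\sum_k\frac{\Sigma_{kk}^2}{\Lambda_{kk}b_k^2}\le\Gamma(b)\le\kappa\sum_k\frac{(\Sigma G^{-1}\Sigma)_{kk}}{b_k^2}. \tag{15}
$$

Appendix D gives the proof. When $G$ and $\Sigma$ are diagonal, as for independent parallel links, the bounds coincide at $\Lambda=G$. In particular, for one user with $\Sigma=\sigma^2$ and average delay limit $D\to\infty$,

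$$
P^*(\lambda D)-\Phi(\lambda)\sim\frac{2a_1^3}{27}\cdot\frac{\sigma^4\,\Phi''(\lambda)}{\lambda^2D^2}. \tag{16}
$$

For example, consider a nonfading link with $P=e^r-1$, a rate cap above $\lambda$, and independent arrivals of variance $\sigma^2$. Its minimum excess power is asymptotic to $\kappa e^\lambda\sigma^4/(\lambda D)^2$.

## VI. Conclusion

In the smooth regime, the multiuser square-root law holds without a logarithmic correction. Its exact constant depends on the system only through $G$ and $\Sigma$. A window of old experiences suffices to attain the optimal order, whereas our construction for the exact constant uses these two matrices. The results are asymptotic in $B$, and we have not optimized the constants in Theorem 1.

## Appendix A: Proof of Lemma 1

### A. Identities Used Throughout

Let $\mathcal F_t$ be generated by the seed and $(\xi_s)_{s\le t}$. Then $Q_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable. Set $x_t=x_0$ for $t<0$. Define

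$$
d(\xi,\delta)=r(\xi,p^*+\delta)-r(\xi,p^*),
$$

$$
\beta(\xi,\delta)=\psi(\xi,p^*+\delta)-\psi(\xi,p^*)-\delta\cdot r(\xi,p^*).
$$

The function $\beta(\xi,\cdot)$ is convex and nonnegative, and $d(\xi,\delta)$ is a subgradient at $\delta$. Since $\pi r(\cdot,p)$ is a subgradient of $\bar\psi$, it equals $\nabla\bar\psi(p)$ near $p^*$. In particular, $\pi n=0$.

For any policy, put

$$
d_t=r_t-r(\xi_t,p^*),\qquad \Delta_t=\psi(\xi_t,p^*)-p^*\cdot r_t+P_t\ge0.
$$

Then $Q_{t+1}-Q_t=n_t-d_t+Y_t$. By (4),

$$
\delta\cdot d_t\le\Delta_t+\beta(\xi_t,\delta)\qquad\text{for all }\delta, \tag{17}
$$

with equality if the action is optimal at price $p^*+\delta$. Summing (2) gives

$$
\sum_{t<T}\mathbb EP_t+p^*\cdot\mathbb EQ_T-T\Phi=\sum_{t<T}\mathbb E[\Delta_t+p^*\cdot Y_t]. \tag{18}
$$

Let $F$ be measurable and bounded in its first argument. If $\delta$ is $\mathcal F_{t-l}$-measurable with $l\ge1$, then (5) gives

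$$
\big|\mathbb E[F(\xi_t,\delta)\mid\mathcal F_{t-l}]-\pi F(\cdot,\delta)\big|\le M\rho^l\,\pi|F(\cdot,\delta)|. \tag{19}
$$

The function $z=\sum_{l\ge1}\mathcal P^ln$ is bounded and satisfies $z-\mathcal Pz=\mathcal Pn$. Also,

$$
\Sigma=\pi(nn^{\mathsf T}+nz^{\mathsf T}+zn^{\mathsf T}).
$$

Write $z_t=z(\xi_t)$. For bounded $\mathcal F_{t-1}$-measurable vectors $g_t$, we have $\mathbb E[g_t\cdot n_t]=\mathbb E[g_t\cdot(z_{t-1}-z_t)]$. Hence

$$
\sum_{t<T}\mathbb E[g_t\cdot n_t]=\mathbb E[g_0\cdot z_{-1}-g_T\cdot z_{T-1}]+\sum_{t<T}\mathbb E[(g_{t+1}-g_t)\cdot z_t]. \tag{20}
$$

**Lemma 2** *(Response to a price change).* Let $s(\delta)=\min(\|\delta\|^2,\|\delta\|)$. For all $\delta$,

$$
c\,s(\delta)\le\pi\beta(\cdot,\delta)\le C\,s(\delta). \tag{21}
$$

As $\delta\to0$,

$$
\pi d(\cdot,\delta)=G\delta+o(\|\delta\|),\qquad
\pi\beta(\cdot,\delta)=\tfrac12\delta^{\mathsf T}G\delta+o(\|\delta\|^2). \tag{22}
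$$

For $\delta$ in a fixed neighborhood of zero and all $\delta'$,

$$
\begin{aligned}
\pi\|d(\cdot,\delta')-d(\cdot,\delta)\|&\le C\min(\|\delta'-\delta\|,1),\\
\pi|\beta(\cdot,\delta')-\beta(\cdot,\delta)|&\le C(\|\delta\|+\|\delta'\|)\|\delta'-\delta\|.
\end{aligned} \tag{23}
$$

*Proof.* Taylor's theorem gives (22). Convexity, $G\succ0$ and boundedness of the rates then give (21).

For the first line of (23), boundedness lets us assume that $a=\|\delta'-\delta\|_\infty$ is small. Consider the nonnegative convex function

$$
R(y)=\beta(\xi,\delta+y)-\beta(\xi,\delta)-y\cdot d(\xi,\delta).
$$

It has subgradient $d(\xi,\delta')-d(\xi,\delta)$ at $y=\delta'-\delta$. Moving by $\pm a$ in coordinate $k$ shows that

$$
a\,|d_k(\xi,\delta')-d_k(\xi,\delta)|\le\max_{\|y\|_\infty\le2a}R(y)\le\sum_{y\in\{-2a,2a\}^K}R(y).
$$

The last sum has mean at most $Ca^2$ by condition 3. This proves the first line. The second follows from it and from

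$$
|\beta(\xi,\delta')-\beta(\xi,\delta)|\le\|\delta'-\delta\|\big(\|d(\xi,\delta)\|+\|d(\xi,\delta')\|\big).\qquad\blacksquare
$$

### B. Proof of (9)

For bounded $f$, condition (5) gives a bounded solution $\sum_{l\ge0}(\mathcal P^lf-\pi f)$ of the Poisson equation. A centered sum of consecutive values $f(\xi_s)$ therefore differs by a bounded amount from a martingale with bounded increments. By Azuma's inequality, an average of $m$ such values deviates from its mean by more than $a\le1$ with probability at most $Ce^{-cma^2}$.

For small $a>0$, consider the $2K$ offsets $\delta=\pm aG^{-1}\mathbf e_k$. Each $p^*+\delta$ lies in the box in (6). Let $\hat g(\delta)$ be the window average of $r(\xi_s,p^*+\delta)-A_s$. It is a subgradient of $\bar J_t$ at $p^*+\delta$, with mean $\pm a\mathbf e_k+o(a)$.

Thus, for $a\le a_0$, with probability at least $1-Ce^{-cN_ta^2}$, all these subgradients are within $a/(2\sqrt K)$ of the corresponding $\pm a\mathbf e_k$. Optimality of $\theta_t$ implies $\hat g(\delta)\cdot(\tilde\theta_t-\delta)\le0$. On this event,

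$$
\|\tilde\theta_t\|_\infty\le\tfrac12\|\tilde\theta_t\|_\infty+Ca.
$$

Integrating the resulting tail bound and using $\|\tilde\theta_t\|\le C\log B$, we obtain

$$
\mathbb E\|\tilde\theta_t\|^2\le C/N_t+Ce^{-cN_t}\log^2B\qquad(t\ge1).
$$

Summation proves (9). $\blacksquare$

## Appendix B: Proof of Theorem 1

**1. Properties of the potential.** For $x\in[L/B,\infty)^K$, put

$$
S_B(x)=\min\big(\|\nabla U(x)\|^2,\ B\|\nabla U(x)\|\big),\qquad
h(x)=1+\sum_k\frac{1+|\log x_k|}{x_k^2}.
$$

Queue increments are bounded and $L\to\infty$. Over any fixed number of slots, each coordinate of $x_t$ therefore changes by a factor of at most two. On the corresponding segments, $\|\nabla^2U\|\le Ch(x_t)$.

For every $\eta>0$ and all sufficiently large $B$,

$$
h(x)\le\eta S_B(x)+C_\eta,\qquad h(x)\le CB^2. \tag{24}
$$

To check this, let $y=\min_kx_k$. If $y$ is bounded away from zero, then $h$ is bounded. If $y\le1/2$, then $h\le C|\log y|/y^2$ and $\|\nabla U\|\ge|\log y|/(2y)$. Since $y\ge L/B$, these give

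$$
h\le C\max(1/|\log y|,\,1/L)\,S_B,\qquad h\le CB^2(\log B)/L^2.
$$

This proves (24).

If $Y_{t,k}>0$, then $Q_{t,k}\le C$, so $\partial_kU(x_t)\le-cLB$. Consequently,

$$
\nabla U(x_t)\cdot Y_t\le0,\qquad \|Y_t\|\le\frac{C\,S_B(x_t)}{LB^2}. \tag{25}
$$

We also have $\|\nabla U(x)\|\le C(LB+\|x\|)$. Finally, if $\|x\|_\infty\ge R\ge1$, then $\|\nabla U(x)\|\ge\|x\|_\infty$, so

$$
S_B(x)\ge\min(R,B)\|x\|_\infty. \tag{26}
$$

**2. A drift inequality.** Let $W=\varphi(U)$, where $\varphi$ is a fixed smooth function with $0\le\varphi'\le1$ and $y-C_\varphi\le\varphi(y)\le y$ for $y\ge0$. Let $H_t$ be the maximum of $\|\nabla^2W\|$ on $[x_t,x_{t+1}]$, and put $g_t=\nabla W(x_t)/B$. Taylor's theorem and (25) give

$$
W(x_{t+1})-W(x_t)\le g_t\cdot(n_t-d_t)+CH_t/B^2.
$$

Sum over $t$ and apply (20), noting that $\|g_{t+1}-g_t\|\le CH_t/B^2$. The boundary terms are at most

$$
W(x_0)+C\|g_0\|+\mathbb E\big[C\|g_T\|-W(x_T)\big].
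$$

Here $W(x_0)\le C\log^2B$, $\|g_t\|\le C(L+\|x_t\|)$, and $W(x)\ge\|x\|^2/2-C_\varphi$. Therefore

$$
\sum_{t<T}\mathbb E[g_t\cdot d_t]\le\frac C{B^2}\sum_{t<T}\mathbb EH_t+C\log^2B. \tag{27}
$$

The constant $C$ does not depend on $\varphi$, although the threshold for $B$ may.

**3. The restoring effect of the price.** Take $W=U$, so that $s(g_t)=S_B(x_t)/B^2$. Write

$$
\delta_t=p_t-p^*=g_t+e_t,\qquad e_t=\tilde\theta_t+v(x_t)/B.
$$

Equality in (17) gives

$$
g_t\cdot d_t=\Delta_t+\beta(\xi_t,\delta_t)-e_t\cdot d_t. \tag{28}
$$

By (19) with $l=1$ and (23),

$$
\mathbb E[\|d_t\|\mid\mathcal F_{t-1}]\le C\min(\|\delta_t\|,1)\le C\big(\sqrt{s(g_t)}+\|e_t\|\big). \tag{29}
$$

It follows that $\mathbb E|e_t\cdot d_t|\le\eta\,\mathbb Es(g_t)+C_\eta\mathbb E\|e_t\|^2$.

To bound the $\beta$ term from below, fix $\ell_0\ge1$ with $M\rho^{\ell_0}\le1/2$, and freeze the offset at $g'=g_{t-\ell_0}$. By convexity,

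$$
\beta(\xi_t,\delta_t)\ge2\beta(\xi_t,g'/2)-\beta(\xi_t,g'-\delta_t).
$$

Apply (19) with $l=\ell_0$ to the first term and with $l=1$ to the second. By (21),

$$
\mathbb E\beta(\xi_t,\delta_t)\ge c\,\mathbb Es(g')-C\,\mathbb E\|g'-\delta_t\|^2.
$$

Now $\|g'-g_t\|\le Ch(x_t)/B^2\le C$ and $s(g_t)\le4s(g')+4\|g_t-g'\|^2$. Hence

$$
\mathbb E\beta(\xi_t,\delta_t)\ge c\,\mathbb Es(g_t)-C\,\mathbb E\big[h(x_t)/B^2+\|e_t\|^2\big].
$$

**4. Completion.** Insert these estimates and (28) into (27), using $H_t\le Ch(x_t)$. By (24), a small fixed $\eta$ lets us absorb the terms proportional to $\eta s(g_t)$. Lemma 1 then gives

$$
\sum_{t<T}\mathbb E\Big[\Delta_t+\frac{S_B(x_t)}{B^2}\Big]\le C\Big(\frac T{B^2}+\log^2B\Big). \tag{30}
$$

Equation (10) follows from (18), (25) and (30). Equation (11) follows from (30) and $\|x\|_\infty\le1+S_B(x)$. $\blacksquare$

## Appendix C: Proof of Theorem 2

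Consider a sequence $B\to\infty$, with one policy and one horizon $T=T_B$ for each $B$. Assume $T_B/(B^2\log^2B)\to\infty$. Write

$$
\langle Z\rangle=\frac1T\sum_{t<T}\mathbb EZ_t,
$$

and let $\mu^B$ be the average law of $x_t$ over this horizon.

### A. Freezing over a Logarithmic Window

**Lemma 3.**

(a) If $\langle\|d\|+\|Y\|\rangle\to0$, then for every $f\in C_c^\infty(\mathbb R^K)$,

$$
B\langle\nabla f(x)\cdot(d-Y)\rangle=\tfrac12\langle\Sigma:\nabla^2f(x)\rangle+o(1).
$$

(b) Let $\zeta$ be a scalar function and $u$ a vector field, both bounded and Lipschitz. Suppose that $\delta_t=u(x_t)/B+\varepsilon_t$, where $\varepsilon_t$ is $\mathcal F_{t-1}$-measurable and $B^2\langle\|\varepsilon\|^2\rangle\to0$. Then

$$
B\langle\zeta(x)d(\xi,\delta)\rangle=\langle\zeta Gu\rangle+o(1),\qquad
B^2\langle\zeta(x)\beta(\xi,\delta)\rangle=\tfrac12\langle\zeta\,u^{\mathsf T}Gu\rangle+o(1).
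$$

*Proof.* Put $\ell=\lceil\log B\rceil$, so that $\|x_t-x_{t-\ell}\|\le C\ell/B$.

For (a), expand $f(x_{t+1})-f(x_t)$ to second order and sum. Since $f$ is bounded and $B^2/T\to0$,

$$
B\langle\nabla f\cdot(d-Y)\rangle=B\langle\nabla f\cdot n\rangle+\tfrac12\langle n^{\mathsf T}\nabla^2f\,n\rangle+o(1).
$$

By (20) and another Taylor expansion, the first term on the right is $\langle z^{\mathsf T}\nabla^2f\,n\rangle+o(1)$. The right side is therefore

$$
\tfrac12\big\langle(nn^{\mathsf T}+nz^{\mathsf T}+zn^{\mathsf T}):\nabla^2f\big\rangle+o(1).
$$

Replace $\nabla^2f(x_t)$ by $\nabla^2f(x_{t-\ell})$, apply (19), and undo the replacement. The error is $O(\ell/B+\rho^\ell)$, which proves (a).

For (b), let $\delta_t'=u(x_{t-\ell})/B$. Then $\|\delta_t'\|\le C/B$ and $B^2\langle\|\delta-\delta'\|^2\rangle\to0$. By (19) with $l=1$, (23) and Cauchy–Schwarz, replacing $\delta$ by $\delta'$ changes each left side by $o(1)$.

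Both $B\langle\|d(\xi,\delta')\|\rangle$ and $B^2\langle\beta(\xi,\delta')\rangle$ are bounded. We may therefore also replace $\zeta(x_t)$ by $\zeta(x_{t-\ell})$. Now (19) with $l=\ell$ replaces the conditional law of $\xi_t$ by $\pi$, with scaled error $O(\rho^\ell)$. Apply (22) and return from $x_{t-\ell}$ to $x_t$. $\blacksquare$

### B. The Converse

It suffices to consider a subsequence along which $B^2(P^*(Bb)-\Phi)$ tends to its lower limit $\gamma<\infty$. For each $B$, choose a feasible policy within $B^{-3}$ of the infimum.

Bounded increments and $Q_0=0$ imply $\sum_{t\le T}\|Q_t\|\ge c\|Q_T\|^2$. Thus $\mathbb E\|Q_T\|=o(T)$ for each of these policies. Taking $T_B$ sufficiently large in (18), we obtain

$$
B^2\langle\Delta+p^*\cdot Y\rangle\le\gamma+o(1),\qquad\langle x\rangle\le b+o(1).
$$

Since $p^*>0$, we have $\langle\|Y\|\rangle=O(B^{-2})$. Applying (17) with $\delta=\pm\mathbf e_k/B$ gives

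$$
|d_{t,k}|\le B\big[\Delta_t+\beta(\xi_t,\mathbf e_k/B)+\beta(\xi_t,-\mathbf e_k/B)\big].
$$

Hence $\langle\|d\|\rangle=O(1/B)$ by (21).

The first-moment bound makes $(\mu^B)$ tight. Pass to a weak limit $\mu$, which is supported on $\mathbb R_+^K$ and has mean at most $b$. For $f\in C_c^\infty(\mathbb R^K)$, apply (17) with $\delta_t=\nabla f(x_t)/B$. Both parts of Lemma 3 give

$$
\gamma\ge\frac12\int\big(\Sigma:\nabla^2f-\nabla f^{\mathsf T}G\nabla f\big)\,d\mu.
$$

Taking the supremum over $f$ yields $\gamma\ge I(\mu)\ge\Gamma(b)$.

### C. The Limit under Algorithm 1

For a vector field $w$, define

$$
\mathcal L_wf=\tfrac12\Sigma:\nabla^2f-w^{\mathsf T}G\nabla f.
$$

**Lemma 4.** Fix $v$ and let $w=\nabla U+v$. Exactly one probability measure $\mu_v$ on $\mathcal O$ satisfies

$$
\int\mathcal L_wf\,d\mu_v=0\quad\forall f\in C_c^\infty(\mathcal O),\qquad
\int\|\nabla U\|^2d\mu_v<\infty. \tag{31}
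$$

It has a smooth positive density. Under Algorithm 1,

$$
\langle Q\rangle/B\to\int x\,d\mu_v,\qquad
\limsup_B B^2(\langle P\rangle-\Phi)\le\frac12\int w^{\mathsf T}Gw\,d\mu_v. \tag{32}
$$

*Proof.* Fix a smooth nondecreasing $\omega$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. The cutoff $\zeta_R=1-\omega(U/R)$ belongs to $C_c^\infty(\mathcal O)$.

**1. Existence.** By (30), $\langle S_B\rangle\le C$. Since $\|\nabla U\|\to\infty$ at the boundary of $\mathcal O$ and at infinity, the measures $\mu^B$ are tight in $\mathcal O$. By (26), their first moments converge along weakly convergent subsequences. By Fatou's lemma, every limit integrates $\|\nabla U\|^2$.

Equations (9), (25), (29), (30) and Cauchy–Schwarz give

$$
B^2\langle\|\tilde\theta\|^2\rangle\to0,\quad
B^2\langle\|Y\|\rangle\to0,\quad
\langle\|d\|\rangle\to0,\quad
B^2\langle|\tilde\theta\cdot d|\rangle\to0. \tag{33}
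$$

On each compact subset of $\mathcal O$, the field $w$ agrees with a bounded Lipschitz field. Lemma 3(b) therefore applies to weights supported in $\mathcal O$, with $\varepsilon_t=\tilde\theta_t$. Using the weights $\partial_kf$ and comparing with Lemma 3(a) shows that every limit satisfies (31).

**2. Uniqueness.** This is a standard argument for stationary Fokker–Planck equations; see [15]. A distributional solution of an elliptic equation with smooth coefficients is smooth. By the strong maximum principle, a nonnegative nonzero solution on a connected domain is positive. Thus every solution of (31) has a smooth positive density.

Given two such densities $m_1,m_2$, put $m=m_1+m_2$ and $y=m_1/m$. The product rule for the formal adjoint gives

$$
\mathcal L_w^*(y^2m)=2y\mathcal L_w^*(ym)-y^2\mathcal L_w^*m+m\nabla y^{\mathsf T}\Sigma\nabla y
=m\nabla y^{\mathsf T}\Sigma\nabla y.
$$

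Also $|\mathcal L_w\zeta_R|\le C(1+\|\nabla U\|^2)/R$ for $R\ge1$. Consequently,

$$
\int\zeta_R\,m\,\nabla y^{\mathsf T}\Sigma\nabla y\,dx=\int y^2m\,\mathcal L_w\zeta_R\,dx\to0.
$$

So $y$ is constant and $m_1=m_2$. It follows that $\mu^B\to\mu_v$, and the first claim in (32) holds.

**3. Cost on compact sets.** Equality in (17) reads

$$
\Delta_t=\big(w(x_t)/B+\tilde\theta_t\big)\cdot d_t-\beta(\xi_t,\delta_t),\qquad\delta_t=p_t-p^*.
$$

Lemma 3(b) and (33) therefore give

$$
B^2\langle\zeta_R\Delta\rangle\to\frac12\int\zeta_R\,w^{\mathsf T}Gw\,d\mu_v. \tag{34}
$$

**4. Cost outside compact sets.** Fix $\eta>0$. In (27), choose $\varphi(y)=\int_0^y\omega(s/R)\,ds$. At a point $x'\in[x_t,x_{t+1}]$,

$$
\|\nabla^2W(x')\|\le Ch(x_t)\mathbf 1_{\{U(x')\ge R\}}+\frac CR\|\nabla U(x')\|^2\mathbf 1_{\{U(x')\le2R\}}.
$$

The coordinates of $x'$ and $x_t$ are within a factor of two. For large $R$, the event $U(x')\ge R$ thus forces $S_B(x_t)\ge C_\eta/\eta$. By (24), the first term is at most $C\eta S_B(x_t)$.

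The set $\{U\le2R\}$ is compact in $\mathcal O$. For fixed $R$ and large $B$, the second term is therefore at most $C(S_B(x_t)+1)/R$. Choosing first $R$ and then $B$ large gives $\langle H\rangle\le C\eta$.

Take $R$ large enough that $v=0$ on $\{U\ge R\}$. Since $\beta\ge0$,

$$
(1-\zeta_R(x_t))\Delta_t\le\nabla W(x_t)\cdot d_t/B+|\tilde\theta_t\cdot d_t|.
$$

By (27) and (33), $B^2\langle(1-\zeta_R)\Delta\rangle\le C\eta+o(1)$. Add (34) and let $\eta\to0$. Equations (18) and (33), with $p^*\cdot Q_T\ge0$, prove the second claim in (32). $\blacksquare$

### D. Choice of the Shaping Field

For a finite measure $m$ and a vector measure $j=um$, define the energy

$$
\mathcal E(m,j)=\frac12\int u^{\mathsf T}Gu\,dm.
$$

By Jensen's inequality, $\mathcal E$ is subadditive in $(m,j)$ and does not increase under convolution with a probability density. Call $(m,j)$ *balanced* if

$$
\frac12\int\Sigma:\nabla^2f\,dm=\int\nabla f^{\mathsf T}G\,dj\qquad\forall f\in C_c^\infty(\mathbb R^K).
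$$

Take $\mu$ feasible in (13), with $I(\mu)$ arbitrarily close to $\Gamma(b)$. Optimizing over scalar multiples of $f$ in (12) gives

$$
\Big|\frac12\int\Sigma:\nabla^2f\,d\mu\Big|^2\le2I(\mu)\int\nabla f^{\mathsf T}G\nabla f\,d\mu.
$$

By the Riesz representation theorem, there is $u\in L^2(\mu)$ such that $(\mu,u\mu)$ is balanced and has energy at most $I(\mu)$. We approximate this pair in four steps. In the first three, $o(\cdot)$ refers to $R\to\infty$.

**1. Truncate.** Choose a smooth $\chi_0$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Put $\chi(x)=\chi_0(x/R)^2$ and

$$
m_1=\chi\mu,\qquad j_1=(\chi u-G^{-1}\Sigma\nabla\chi)\mu,\qquad \nu=(\mathcal L_u\chi)\mu.
$$

Since $\|\nabla\chi\|^2\le C\chi/R^2$, we have $\mathcal E(m_1,j_1)\le I(\mu)+o(1)$. Testing the balance equation with $\chi f$ gives

$$
\frac12\int\Sigma:\nabla^2f\,dm_1-\int\nabla f^{\mathsf T}G\,dj_1=-\int f\,d\nu. \tag{35}
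$$

Testing it with $\chi$ shows that the signed measure $\nu$ has total mass zero. Since $\mu$ has a finite mean, $\tau_R:=\mu(\|x\|\ge R)=o(1/R)$. By Cauchy–Schwarz,

$$
\|\nu\|_{TV}\le C\tau_R/R^2+C\sqrt{\tau_R}\,\|u\|_{L^2(\mu)}/R=o(R^{-3/2}).
$$

**2. Repair the imbalance.** Let $\Pi(dy,dy')$ couple the equal-mass measures $\nu^+$ and $\nu^-$. Push forward the measures

$$
\sqrt R\,\Pi(dy,dy')\,ds\qquad\text{and}\qquad G^{-1}(y'-y)\,\Pi(dy,dy')\,ds
$$

under $(y,y',s)\mapsto y+s(y'-y)$, where $s\in[0,1]$. Call the results $m_2$ and $j_2$. By the fundamental theorem of calculus,

$$
\int\nabla f^{\mathsf T}G\,dj_2=-\int f\,d\nu. \tag{36}
$$

Both measures are supported in $\mathbb R_+^K\cap\{\|x\|\le2R\}$. The mass of $m_2$ is $o(1/R)$, and $\|dj_2/dm_2\|\le C\sqrt R$. Thus the first moment of $m_2$ and the energy $\mathcal E(m_2,j_2)$ are both $o(1)$.

**3. Smooth.** Fix $\alpha>0$. Let $\phi$ be a probability density supported in $[\alpha,2\alpha]^K$ that is the square of a smooth function. It has finite Fisher information. Define

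$$
m=\phi*(m_1+m_2),\qquad j=\phi*(j_1+j_2)+j_3,\qquad j_3=-\tfrac12G^{-1}\Sigma\nabla(\phi*m_2).
$$

Integration by parts shows that $(\phi*m_2,j_3)$ is balanced. Together with (35) and (36), this makes $(m,j)$ balanced.

By Jensen's inequality, $\mathcal E(\phi*m_2,j_3)$ is at most $C_\phi$ times the mass of $m_2$. Hence $\mathcal E(\phi*m_2,\phi*j_2+j_3)=o(1)$. The pair $(m,j)$ is smooth and compactly supported in $\mathcal O$, and

$$
m(\mathcal O)\to1,\qquad \int x\,dm\le b+2\alpha\mathbf 1+o(1),\qquad \mathcal E(m,j)\le I(\mu)+o(1).
$$

**4. Attach the barrier.** Let $\mu_0$ be the positive density from Lemma 4 with $v=0$. By (31), it has finite mean and $\mathcal E(\mu_0,\mu_0\nabla U)<\infty$. Identifying smooth measures with their densities, set

$$
v=\frac{j-m\nabla U}{m+\alpha\mu_0}\in C_c^\infty(\mathcal O;\mathbb R^K).
$$

Then

$$
(\nabla U+v)(m+\alpha\mu_0)=j+\alpha\mu_0\nabla U.
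$$

The normalization of $m+\alpha\mu_0$ therefore satisfies (31). By uniqueness, it equals $\mu_v$.

Given $\eta>0$, choose $\mu$ nearly optimal, then $\alpha$ small, then $R$ large. Subadditivity of the energy gives

$$
\int x\,d\mu_v\le(1+\eta/2)b,\qquad \frac12\int w^{\mathsf T}Gw\,d\mu_v\le\Gamma(b)+\eta/2.
$$

This construction uses only $(G,\Sigma,b,\eta)$.

The bounds (32) hold for every sequence of horizons with $T_B/(B^2\log^2B)\to\infty$. They therefore also bound the long-run upper limits in (3). This proves the second assertion of Theorem 2. Running the algorithm with parameter $B/(1+\eta)$ yields

$$
\limsup_{B\to\infty}B^2(P^*(Bb)-\Phi)\le(1+\eta)^2(\Gamma(b)+\eta).
$$

Letting $\eta\to0$ and applying the converse proves (14). $\blacksquare$

## Appendix D: Proof of Proposition 1

We use two classical facts.

First, for a probability measure $m$ on $\mathbb R$, the quantity

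$$
\mathcal J(m)=\sup_{g\in C_c^\infty(\mathbb R)}\int(2g'-g^2)\,dm
$$

is finite exactly when $m$ has an absolutely continuous density with finite Fisher information. It then equals that information [16, Ch. 4]. Writing the density as $\phi^2$, we have $\phi\in H^1(\mathbb R)$ and $\mathcal J(m)=4\int(\phi')^2$.

Second, the lowest Dirichlet eigenvalue of $-d^2/dy^2+\alpha y$ on $(0,\infty)$ is $a_1\alpha^{2/3}$. Its eigenfunction is $\operatorname{Ai}(\alpha^{1/3}y-a_1)$.

Suppose that $m$ is supported on $\mathbb R_+$, has mean at most $b_k$, and satisfies $\mathcal J(m)<\infty$. Then $\phi(0)=0$, and the Rayleigh principle gives

$$
\mathcal J(m)\ge4\sup_{\alpha>0}\big(a_1\alpha^{2/3}-\alpha b_k\big)=\frac{16a_1^3}{27b_k^2}=\frac{8\kappa}{b_k^2}. \tag{37}
$$

The normalized squared eigenfunction has mean $\frac23a_1\alpha^{-1/3}$, the derivative of the eigenvalue in $\alpha$. Taking $\alpha^{1/3}=2a_1/(3b_k)$ therefore attains equality in (37).

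For the lower bound in (15), a cutoff argument allows (12) to be tested with any bounded smooth function whose first two derivatives are bounded. Take

$$
f(x)=\sum_kf_k(x_k),\qquad f_k'=\frac{\Sigma_{kk}}{2\Lambda_{kk}}\,g_k,\qquad g_k\in C_c^\infty(\mathbb R).
$$

Let $\mu_k$ denote the marginals of $\mu$. Using $G\preceq\Lambda$ and optimizing over the $g_k$ gives

$$
I(\mu)\ge\sum_k\frac{\Sigma_{kk}^2}{8\Lambda_{kk}}\,\mathcal J(\mu_k).
$$

Now apply (37).

For the upper bound, let $m$ be the product of the densities attaining (37). Integrating by parts in (12) and maximizing pointwise over $\nabla f$ gives

$$
I(m)\le\frac18\int(\nabla\log m)^{\mathsf T}\Sigma G^{-1}\Sigma\,(\nabla\log m)\,m\,dx.
$$

The coordinates of $\nabla\log m$ are independent, with mean zero and second moments $8\kappa/b_k^2$. This proves (15). $\blacksquare$
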